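# THREE-PRECISION ITERATIVE REFINEMENT IN THE GADI FRAMEWORK: THE PRECISION THRESHOLD UP TO A CONSTANT FACTOR AND THE REGULARIZATION IT REQUIRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines how accurate the inner solves of the mixed-precision algorithm GADI-IR must be. We work in the normwise backward error model, without overflow or underflow. For every splitting whose exact iteration converges, we give a number $\chi$ such that the largest admissible inner backward error lies between $1/(4\chi)$ and $2/\chi$. Below the first value, and for sufficiently accurate residuals and updates, we prove linear convergence with explicit forward and backward error bounds. Above the second value, admissible complex perturbations cause exponential divergence. Earlier bounds for GADI-IR guarantee convergence a priori only if the iteration matrix is a contraction and $\kappa(A)u_r<1$, where $u_r$ is the low precision. Both restrictions are removed. For three standard classes of splittings of a positive definite matrix, we bound $\chi$ using only the iteration parameters, the norms of the splitting matrices and the angle of the numerical range. For Hermitian semidefinite splittings, the regularization parameter needed in the worst case has order $u_r^{2/3}\|A\|$ for fixed relaxation $\omega>0$, and order $u_r^{1/2}\|A\|$ for $\omega=0$.

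**Key words.** Mixed precision, iterative refinement, alternating-direction implicit iteration, regularization, small-gain theorem.

**MSC codes.** 65G50, 65F10

## 1. Introduction

### 1.1. Background

Iterative refinement computes corrections in a cheap low precision and recovers accuracy through residuals and updates in higher precision [3, 8]. The general alternating-direction implicit (GADI) framework of Jiang, Su and Zhang [10] has the same structure. To solve

$$Ax=b,\qquad A=M+N,$$

it uses parameters $\alpha>0$ and $0\le\omega<2$ and the quantities

$$H=\alpha I+M,\qquad S=\alpha I+N,\qquad p=(2-\omega)\alpha .$$

Each step adds $p(HS)^{-1}$ times the residual to the iterate, so the iteration matrix is

$$T=I-p(HS)^{-1}A .$$

The value $\omega=0$ gives the Peaceman–Rachford and the Hermitian/skew-Hermitian splitting (HSS) iterations [1]. The value $\omega=1$ gives the Douglas–Rachford iteration.

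Ge and Zhang [6] introduced GADI-IR, which computes the residual in precision $u_f$, the two solves in a low precision $u_r$, and the update in precision $u$. Their main result [6, Theorem 2.3] has the form

$$\|x-\hat x_{k+1}\|\le\alpha_F\|x-\hat x_k\|+\beta_F\|x\| .$$

Write $\lambda_k=\|T(x-\hat x_k)\|/\|x-\hat x_k\|$. Their factor $\alpha_F$ is at least

$$\lambda_k+4p\|H^{-1}\|\|S^{-1}\|\|A\|u_r. \tag{1.1}$$

The strongest later analysis of GADI-IR that we know is due to Ge, Vieublé and Zhang [5, Theorems 1 and 2]. Apart from further nonnegative terms, their forward factor is

$$\lambda_k+c(n)\|I-T\|\kappa_*u_r,\qquad \kappa_*=\min\{\kappa(HS)\kappa(H),\ \kappa(A)(\kappa(H)+\kappa(S)),\ \kappa(H)\kappa(S)\}. \tag{1.2}$$

For other splitting methods, inexact inner solves are analyzed in [1, 7], and attainable accuracy is analyzed by Bai and Rozložník [2]. Mixed-precision stationary iterations are treated in [12] when the iteration matrix is a contraction, and in [16] when $\kappa(A)u_r<1$.

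### 1.2. Challenges

The first difficulty is that $\rho(T)<1$ does not imply $\lambda_k<1$. This implication is used in [6]. In [5, Remark 1] the difficulty is recognized, and $\lambda_k$ is conjectured to be asymptotically at most $\rho(T)$ plus rounding terms.

Such a statement needs a further hypothesis even in exact arithmetic. Take $\alpha=1$, $\omega=0$, $N=\operatorname{diag}(1/9,9)$ and $M=QNQ^T$, where $Q$ is the rotation by $\pi/4$. Then

$$T=\frac{16}{25}\begin{pmatrix}0&-9\\ 1/9&0\end{pmatrix},\qquad \rho(T)=0.64 .$$

For the initial error $(0,1)^T$ we have $\lambda_k=5.76$ at every even $k$.

The second difficulty remains when $\|T\|<1$. An a priori guarantee replaces $\lambda_k$ by $\|T\|$, so the rounding term must be less than

$$1-\|T\|\le\sigma_{\min}(I-T)\le p\|H^{-1}\|\|S^{-1}\|\sigma_{\min}(A).$$

For (1.1) this forces $4\kappa(A)u_r<1$. For (1.2) it forces $c(n)\kappa(I-T)\kappa_*u_r<1$. Since $\kappa(A)\le\kappa(HS)\kappa(I-T)$, this in turn forces $c(n)\kappa(A)u_r<1$. Hence no choice of $\alpha$ takes these bounds past the classical restriction $\kappa(A)u_r<1$, although $\alpha$ is meant to make the low precision usable.

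### 1.3. Contribution

The low-precision errors are proportional to the computed corrections, and the corrections are small when the iteration is slow. We exploit this by estimating the whole sequence of iterates at once. Let $\varepsilon=O(u_r)$ be the normwise backward error of the inner solves. Our results are as follows.

- For every splitting with $\rho(T)<1$, we prove forward and backward error bounds with rate $q\in(\rho(T),1)$ when $\varepsilon\chi(q)\le1/4$ and $u,u_f$ are small enough (Theorems 2.3 and 2.5). The function $\chi$ is defined in (1.4).

- The condition is necessary up to a factor $8$, for each individual splitting and each rate (Theorem 2.6).

- For three standard classes of splittings, we bound $\chi$ without reference to $\kappa(A)$ or to the gap $1-\rho(T)$ (Theorem 3.2). If $1+\|M\|/\alpha$ and $1+\|N\|/\alpha$ are at most $\kappa$ and $\omega>0$ is fixed, the bound has order $\kappa^{3/2}$ for Hermitian semidefinite splittings. It has order $\kappa^2$ when $M$ and $N$ have semidefinite Hermitian parts and the numerical range of $A$ lies in a fixed sector of half-angle less than $\pi/2$.

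- Both orders are attained, the second for half-angles of at least $\pi/4$ (Theorem 3.4). This determines the order of the regularization parameter needed in the worst case.

The lower bounds concern the error model. They do not assert that a particular floating-point solver commits the worst admissible errors.

The method comes from robust control. The upper bound is a small-gain argument [17], and $1/\chi$ plays the role of a stability radius [9]. Necessity of small-gain conditions for time-varying structured perturbations goes back to [14, 15], as does the idea of moving energy between frequencies. In our setting the perturbations must obey their bounds at every single step. Related methods were applied to inexact gradient iterations in [4, 11]. Measuring the error after multiplication by $S$ is classical [1, 13].

### 1.4. Preliminaries

Matrices and vectors are complex, $\|\cdot\|$ is the 2-norm, and $\kappa(X)=\|X\|\|X^{-1}\|$. The Hermitian part of $X$ is $X_h=(X+X^*)/2$. We assume throughout that $H$ and $S$ are nonsingular and that $\rho(T)<1$. Then $A$ is nonsingular.

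Put

$$W=STS^{-1}=I-pH^{-1}AS^{-1},\qquad R(\zeta)=(\zeta-1)(\zeta I-W)^{-1},$$

so that

$$I-R(\zeta)=(I-W)(\zeta I-W)^{-1}. \tag{1.3}$$

For a matrix function $X$ and $q>\rho(T)$, let $\|X\|_{(q)}=\max_{|\zeta|=q}\|X(\zeta)\|$. Define $K=\|I-R\|_{(q)}$ and

$$\begin{aligned}
c_{11}&=\|H\|\,\|RH^{-1}\|_{(q)}, & c_{12}&=\|H\|K,\\
c_{21}&=\|S\|\,\|S^{-1}RH^{-1}\|_{(q)},\qquad & c_{22}&=\|S\|\,\|S^{-1}R\|_{(q)} .
\end{aligned}$$

The quantity that governs the low precision is

$$\chi(q)=\max\{c_{11},\ c_{22},\ \sqrt{c_{12}c_{21}}\}. \tag{1.4}$$

It is continuous in $q$. The mean of $R$ over the circle $|\zeta|=q$ is $I$, so

$$\chi(q)\ge\max\{\kappa(H),\kappa(S)\}\ge1. \tag{1.5}$$

## 2. Error analysis

### 2.1. GADI-IR framework

We analyze the iteration of [6] without modification.

> **Algorithm 2.1 (GADI-IR).** Given $\hat x_0$, for $k=0,1,\dots$:
>
> 1. Compute $\hat s_k\approx b-A\hat x_k$ in precision $u_f$.
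> 2. Solve $H\hat z_k\approx\hat s_k$ in precision $u_r$.
> 3. Solve $S\hat y_k\approx p\hat z_k$ in precision $u_r$.
> 4. Compute $\hat x_{k+1}\approx\hat x_k+\hat y_k$ in precision $u$.

The rest of this section gives the forward bound, the backward bound and their converse. Section 3 estimates $\chi$ in terms of $\alpha$ and $\omega$. Section 4 treats two test problems of [6], and Section 5 concludes.

### 2.2. Forward analysis

A *run* of Algorithm 2.1 is any sequence of vectors that satisfies, for all $k\ge0$,

$$\|\hat s_k-(b-A\hat x_k)\|\le\varphi u_f(\|A\|\|\hat x_k\|+\|b\|), \tag{2.1}$$

$$\|H\hat z_k-\hat s_k\|\le\varepsilon\|H\|\|\hat z_k\|,\qquad \|S\hat y_k-p\hat z_k\|\le\varepsilon\|S\|\|\hat y_k\|, \tag{2.2}$$

$$\|\hat x_{k+1}-\hat x_k-\hat y_k\|\le u\|\hat x_{k+1}\|. \tag{2.3}$$

In the absence of overflow and underflow, (2.1) and (2.3) are the standard rounding error bounds [8]. The constant $\varphi$ depends on the dimension or the sparsity of $A$. Condition (2.2) is equivalent to

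$$(H+G_k)\hat z_k=\hat s_k,\qquad (S+F_k)\hat y_k=p\hat z_k,\qquad \|G_k\|\le\varepsilon\|H\|,\quad\|F_k\|\le\varepsilon\|S\|,$$

as one sees by taking $G_k$ and $F_k$ of rank one.

If the solvers have backward error $\phi u_r$ and their right-hand sides are first rounded to precision $u_r$, then (2.2) holds with $\varepsilon=(1+\phi+\phi u_r)u_r$. This is the solver model of [5]. In [6] the perturbations are measured against $\|M\|$ and $\|N\|$. These are at most $\|H\|$ and $\|S\|$ when $M_h,N_h\succeq0$.

For a sequence $a=(a_j)_{j\ge-1}$ and $k\ge-1$, put

$$[a]_k=\Big(\sum_{j=-1}^kq^{2(k-j)}\|a_j\|^2\Big)^{1/2},\qquad \sigma_k=\Big(\sum_{j=0}^kq^{2j}\Big)^{1/2}.$$

For $X(\zeta)=\sum_{i\ge0}X_i\zeta^{-i}$, let $Xa$ denote the sequence $(Xa)_j=\sum_{i=0}^{j+1}X_ia_{j-i}$. The next lemma is standard.

**Lemma 2.1.** *If $\sum_i\|X_i\|q^{-i}<\infty$, then $[Xa]_k\le\|X\|_{(q)}[a]_k$.*

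*Proof.* Neither side changes if we set $a_j=0$ for $j>k$. The sequence $q^{-j}(Xa)_j$ is the convolution of $q^{-i}X_i$ with $q^{-j}a_j$. The claim now follows from Parseval's identity. ∎

Fix $\Gamma\ge1$ and $0\le\lambda<1$ such that

$$\|W^i\|\le\Gamma\lambda^i\qquad(i\ge0). \tag{2.4}$$

Such a $\Gamma$ exists for every $\lambda>\rho(T)$. For the splittings of Section 3 we can take $\Gamma=1$. Define

$$\mu=1+\varepsilon\kappa(H)K,\qquad \delta=2\kappa(S)u+2p\varphi\|H^{-1}\|\|S^{-1}\|\|A\|u_f .$$

Our hypotheses on the precisions are

$$\lambda<q<1,\qquad \varepsilon\chi(q)\le\tfrac14,\qquad 4\mu\Gamma\delta\le q-\lambda. \tag{2.5}$$

The last inequality holds as soon as $u$ and $u_f$ are small enough.

**Lemma 2.2.** *Assume (2.4) and (2.5). For a run, put $e_j=x-\hat x_j$ for $j\ge0$, $e_{-1}=0$, and $h_j=WSe_j-Se_{j+1}$ for $j\ge-1$. Then for all $k\ge-1$,*

$$\|S^{-1}\|\,[h]_k\le4\mu\big(\kappa(S)q^{k+1}\|e_0\|+\delta\sigma_k\|x\|\big).$$

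*Proof.* First we express the two computed corrections through the errors of the solves. Put $z_{-1}=0$ and $z_j=p\hat z_j$ for $j\ge0$. For $j\ge-1$ put

$$y_j=e_j-e_{j+1},\qquad g_j=Hz_j-pAe_j,\qquad f_j=Sy_j-z_j .$$

Since $(I-W)S=pH^{-1}A$, we have

$$z_j=(I-W)Se_j+H^{-1}g_j,\qquad h_j=H^{-1}g_j+f_j .$$

Solving $Se_{j+1}=WSe_j-h_j$ from $e_{-1}=0$ and using (1.3) gives

$$Se=-(\zeta I-W)^{-1}h,\qquad (I-W)Se=(R-I)h. \tag{2.6}$$

Therefore

$$z=RH^{-1}g+(R-I)f,\qquad y=S^{-1}RH^{-1}g+S^{-1}Rf. \tag{2.7}$$

Next we use the error model. By (1.5), $\varepsilon\le1/4$. For $j\ge0$, (2.3) gives $\|y_j-\hat y_j\|\le u(\|x\|+\|e_{j+1}\|)$. Together with (2.1) and (2.2), this yields

$$\begin{aligned}
\|g_j\|&\le\varepsilon\|H\|\|z_j\|+2p\varphi u_f\|A\|(\|x\|+\|e_j\|),\\
\|f_j\|&\le\varepsilon\|S\|\|y_j\|+2u\|S\|(\|x\|+\|e_{j+1}\|).
\end{aligned}$$

Also $g_{-1}=0$ and $f_{-1}=-Se_0$.

By (2.4), $\|(\zeta I-W)^{-1}\|\le\Gamma/(q-\lambda)$ for $|\zeta|=q$. Apply Lemma 2.1 to $(\zeta I-W)^{-1}$ and to $\zeta(\zeta I-W)^{-1}$. It shows that the sequences $(e_j)$ and $(e_{j+1})$ both have $[\,\cdot\,]_k$ at most

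$$\mathcal E=\frac{\Gamma\|S^{-1}\|\,[h]_k}{q-\lambda}.$$

Lemma 2.1, (2.7) and the triangle inequality now give

$$\begin{aligned}
[g]_k&\le\varepsilon c_{11}[g]_k+\varepsilon c_{12}[f]_k+a_1, & a_1&=2p\varphi u_f\|A\|(\sigma_k\|x\|+\mathcal E),\\
[f]_k&\le\varepsilon c_{21}[g]_k+\varepsilon c_{22}[f]_k+a_2,\qquad & a_2&=\|S\|\big(q^{k+1}\|e_0\|+2u(\sigma_k\|x\|+\mathcal E)\big).
\end{aligned}$$

Since $\varepsilon c_{11}$ and $\varepsilon c_{22}$ are at most $1/4$,

$$[g]_k\le\tfrac43(\varepsilon c_{12}[f]_k+a_1),\qquad [f]_k\le\tfrac43(\varepsilon c_{21}[g]_k+a_2).$$

Substituting each inequality into the other and using $\varepsilon^2c_{12}c_{21}\le1/16$, we obtain

$$[g]_k\le\tfrac32a_1+2\varepsilon c_{12}a_2,\qquad [f]_k\le2\varepsilon c_{21}a_1+\tfrac32a_2 .$$

Finally, $\varepsilon c_{21}\le\varepsilon c_{22}\|H^{-1}\|\le\|H^{-1}\|/4$ and $\varepsilon c_{12}\|H^{-1}\|=\mu-1$. Hence

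$$[h]_k\le\|H^{-1}\|[g]_k+[f]_k\le2\mu(\|H^{-1}\|a_1+a_2).$$

Multiplying by $\|S^{-1}\|$ gives

$$\|S^{-1}\|[h]_k\le2\mu\big(\kappa(S)q^{k+1}\|e_0\|+\delta\sigma_k\|x\|\big)+2\mu\delta\mathcal E .$$

By (2.5), the last term is at most half of the left side. ∎

We can now state the main theorem.

**Theorem 2.3.** *Assume (2.4) and (2.5). Every run of Algorithm 2.1 satisfies, for all $k\ge0$,*

$$\|x-\hat x_k\|\le C_F\,q^k\|x-\hat x_0\|+\beta_F\|x\|,$$

*where*

$$C_F=\frac{4\mu\Gamma\kappa(S)}{\sqrt{q-\lambda}},\qquad \beta_F=\frac{4\mu\Gamma\delta}{\sqrt{(q-\lambda)(1-q)}} .$$

*Proof.* By (2.6), (2.4) and the Cauchy–Schwarz inequality,

$$\|e_k\|\le\Gamma\|S^{-1}\|\sum_{i=0}^k\lambda^i\|h_{k-1-i}\|\le\frac{\Gamma\|S^{-1}\|\,[h]_{k-1}}{\sqrt{1-\lambda^2/q^2}} .$$

Apply Lemma 2.2, and use $1-\lambda^2/q^2\ge q-\lambda$ and $\sigma_{k-1}\le(1-q)^{-1/2}$. ∎

**Corollary 2.4.** *If $\varepsilon\chi(1)<1/4$ and $u,u_f$ are sufficiently small, the error of every run decreases linearly to $O(u+u_f)\|x\|$. The implied constant depends on the splitting. If $u=u_f=0$, every run converges linearly to $x$.*

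*Proof.* By continuity there is a $q\in(\rho(T),1)$ with $\varepsilon\chi(q)\le1/4$. Choose $\lambda\in(\rho(T),q)$ and apply Theorem 2.3. ∎

No higher-order terms have been dropped. Our limiting accuracy has a factor $\kappa(S)$ in front of $u$, which the bounds of [5, 6] do not have. We claim sharpness for the condition on $\varepsilon$, and not for the limiting accuracies.

### 2.3. Backward analysis

The algorithm stops at the first iterate with a small residual, so the smallest residual is the relevant quantity. Its bound has no factor $1/(1-q)$.

**Theorem 2.5.** *Assume (2.4) and (2.5), and put*

$$C_B=\frac{4\mu K\|H\|\|S\|}{p\|A\|},\qquad \beta_B=8\mu K\Big(\frac{\|H\|\|S\|}{p\|A\|}\,u+\varphi\kappa(H)u_f\Big).$$

*Every run satisfies, for all $k\ge0$,*

$$\min_{0\le j\le k}\frac{\|b-A\hat x_j\|}{\|A\|}\le C_B\,q^{k+1}\|x-\hat x_0\|+\beta_B\|x\| .$$

*The same bound holds for $\|b-A\hat x_k\|/\|A\|$ itself with $\beta_B/\sqrt{1-q}$ in place of $\beta_B$. If $b\ne0$ and $\beta_F<1$, then*

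$$\liminf_{k\to\infty}\frac{\|b-A\hat x_k\|}{\|A\|\|\hat x_k\|}\le\frac{\beta_B}{1-\beta_F}.$$

*Proof.* By (2.6), $pAe=H(R-I)h$. Lemmas 2.1 and 2.2 give

$$[Ae]_k\le\|A\|\big(C_Bq^{k+1}\|e_0\|+\beta_B\sigma_k\|x\|\big).$$

The left side is at least $\sigma_k\min_{0\le j\le k}\|Ae_j\|$, and it is also at least $\|Ae_k\|$. Since $1\le\sigma_k\le(1-q)^{-1/2}$, the first two claims follow.

The number $[Ae]_k^2/\sigma_k^2$ is a weighted mean of $\|Ae_0\|^2,\dots,\|Ae_k\|^2$, in which the weight of each fixed term tends to zero. Hence $\liminf\|Ae_k\|\le\beta_B\|A\|\|x\|$. Theorem 2.3 gives $\liminf\|\hat x_k\|\ge(1-\beta_F)\|x\|$, and the last claim follows. ∎

### 2.4. Necessity of the precision condition

**Theorem 2.6.** *Let $q>\rho(T)$ and $\varepsilon\chi(q)\ge2$. For every $\hat x_0$ there are a right-hand side $b\in\mathbb C^n$, a run with exact residuals and updates, and a constant $c>0$ such that*

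$$\|x-\hat x_k\|+\|x-\hat x_{k+1}\|\ge cq^k\qquad(k\ge0).$$

*In particular, if $\varepsilon\chi(1)>2$, then some run diverges exponentially.*

*Proof.* For vectors $g,f$ and numbers $\zeta_1,\zeta_2$ of modulus $q$, define $e_k$ by

$$Se_k=-\zeta_1^k(\zeta_1I-W)^{-1}H^{-1}g-\zeta_2^k(\zeta_2I-W)^{-1}f .$$

Put $z_k=H^{-1}(pAe_k+\zeta_1^kg)$ and $y_k=e_k-e_{k+1}$. By (1.3),

$$\begin{aligned}
z_k&=\zeta_1^kR(\zeta_1)H^{-1}g+\zeta_2^k(R(\zeta_2)-I)f,\\
y_k&=\zeta_1^kS^{-1}R(\zeta_1)H^{-1}g+\zeta_2^kS^{-1}R(\zeta_2)f .
\end{aligned}$$

Thus $Sy_k-z_k=\zeta_2^kf$. Let $x=\hat x_0+e_0$ and $b=Ax$. The vectors $\hat x_k=x-e_k$, $\hat s_k=Ae_k$, $\hat z_k=z_k/p$ and $\hat y_k=y_k$ form a run with $u=u_f=0$, provided that

$$\varepsilon\|H\|\|z_k\|\ge q^k\|g\|,\qquad \varepsilon\|S\|\|y_k\|\ge q^k\|f\|\qquad(k\ge0). \tag{2.8}$$

If $\varepsilon c_{11}\ge1$, take $f=0$ and let $(\zeta_1,g)$ attain the norm in $c_{11}$. If $\varepsilon c_{22}\ge1$, take $g=0$ and let $(\zeta_2,f)$ attain the norm in $c_{22}$. In both cases (2.8) holds.

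Otherwise $\varepsilon c_{11}<1$, $\varepsilon c_{22}<1$ and $\varepsilon\sqrt{c_{12}c_{21}}\ge2$. Let $(\zeta_1,g)$ attain the norm in $c_{21}$, and let $(\zeta_2,f)$ attain the norm in $c_{12}$. Scale them so that $\|g\|=\sqrt{c_{12}}$ and $\|f\|=\sqrt{c_{21}}$. Then

$$\begin{aligned}
\varepsilon\|H\|\|z_k\|&\ge\varepsilon q^k(c_{12}\|f\|-c_{11}\|g\|)\ge q^k\|g\|,\\
\varepsilon\|S\|\|y_k\|&\ge\varepsilon q^k(c_{21}\|g\|-c_{22}\|f\|)\ge q^k\|f\|,
\end{aligned}$$

which is (2.8).

In every case (2.8) gives $\|y_k\|\ge cq^k$ for some $c>0$; when $f=0$ we use $Sy_k=z_k$. Since $y_k=e_k-e_{k+1}$, the inequality follows. If $\varepsilon\chi(1)>2$, continuity allows us to take $q>1$. ∎

Let $\varepsilon_*$ be the supremum of the $\varepsilon$ for which all runs with $u=u_f=0$ converge to the solution, for all right-hand sides. Corollary 2.4 and Theorem 2.6 show that

$$\frac1{4\chi(1)}\le\varepsilon_*\le\frac2{\chi(1)}. \tag{2.9}$$

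The runs in Theorem 2.6 are complex. Identifying $\mathbb C^n$ with $\mathbb R^{2n}$ turns them into real runs for a real system of order $2n$. When $M$ and $N$ are real, that system has the splitting $M\oplus M$, $N\oplus N$.

## 3. Parameter selection and regularization

### 3.1. Regularization

In this section $A_h\succ0$. Let $\tau\ge0$ and $\kappa_+\ge\kappa_-$ be any numbers such that

$$|\operatorname{Im}v^*Av|\le\tau\operatorname{Re}v^*Av\quad(v\in\mathbb C^n),$$

$$\kappa_+\ge1+\frac{\max\{\|M\|,\|N\|\}}\alpha,\qquad \kappa_-\ge1+\frac{\min\{\|M\|,\|N\|\}}\alpha .$$

We consider three classes of splittings, each with an effective relaxation $\tilde\omega\in(0,2)$.

- **(A) Accretive splittings.** Here $M_h,N_h\succeq0$ and $\omega>0$. Put $\tilde\omega=\omega$.
- **(B) The HSS splitting.** Here $M=A_h$ and $N=A-A_h$. Put $\tilde\omega=\max\{\omega,\,1/((1+\tau^2)\kappa_+)\}$.
- **(C) Hermitian splittings.** Here $M$ and $N$ are Hermitian positive semidefinite. Put $\tilde\omega=\max\{\omega,\,1/\kappa_+\}$.

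The matrices $M$ and $N$ need not commute. We use the following constants.

| Class | $\chi_0$ | $K_0$ | $\mu_0$ |
|---|---|---|---|
| (A), (B) | $10(1+\tau)\kappa_+\kappa_-/\tilde\omega$ | $8(1+\tau)\kappa_-/\tilde\omega$ | $5/4$ |
| (C) | $9\kappa_+\sqrt{\kappa_-/\tilde\omega}$ | $8\sqrt{\kappa_-}/\tilde\omega$ | $1+1/(4\sqrt{\tilde\omega})$ |

Two reductions will be used. Replacing $(M,N,\alpha)$ by $(M/\alpha,N/\alpha,1)$ does not change $W$, $K$ or $\chi$. In the proofs we therefore take $\alpha=1$, so that $\|H^{-1}\|\le1$ and $\|S^{-1}\|\le1$.

Replacing $(M,N)$ by $(N^*,M^*)$ changes $(H,S,W)$ into $(S^*,H^*,W^*)$. This interchanges $c_{11}$ and $c_{22}$, and it preserves $K$, $c_{12}c_{21}$ and $\chi$.

**Lemma 3.1.** *Let the splitting be in class (A), (B) or (C), with $\alpha=1$. Put $Z=SA^{-1}H-I$. For a unit vector $d$, put $E=\operatorname{Re}d^*Zd+\omega/2$. Then*

$$E\ge\tilde\omega/2,\qquad |\operatorname{Im}d^*Zd|\le2(1+\tau)(E+\kappa_--1). \tag{3.1}$$

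*In class (C), if $\|N\|\le\|M\|$, then also*

$$|\operatorname{Im}d^*Zd|\le2\sqrt{\kappa_-E},\qquad \|H^{-1}d\|\le\sqrt{\kappa_-E}. \tag{3.2}$$

*Proof.* Put $y=A^{-1}(I-N)d$, $t=y+d$ and $\nu=\|N\|$. Then $d=My+Nt$. Since $H=A+I-N$, we have $A^{-1}Hd=t$, and so $Zd=(I+N)y+Nd$. Using $(I+N^*)d=Ay+2N_hd$, we find

$$d^*Zd=y^*A^*y+2d^*N_hy+d^*Nd. \tag{3.3}$$

The real part of (3.3) is

$$D=y^*M_hy+t^*N_ht\ge0,$$

and $E=D+\omega/2$. This proves $E\ge\tilde\omega/2$ in class (A).

In class (B), write $A=M^{1/2}(I+Q)M^{1/2}$, where $Q$ is skew-Hermitian and $\|Q\|\le\tau$. Then

$$1\le\|(I-N)d\|^2=\|Ay\|^2\le(1+\tau^2)\|M\|D .$$

In class (C), the Cauchy–Schwarz inequality gives

$$1=\|My+Nt\|^2\le(\|M\|+\|N\|)D\le2\kappa_+D .$$

So $E\ge\tilde\omega/2$ in all three classes.

Next, $y^*N_hy\le2t^*N_ht+2\nu$. The imaginary parts of the three terms in (3.3) therefore satisfy

$$\begin{aligned}
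|\operatorname{Im}y^*A^*y|&\le\tau\,y^*A_hy\le2\tau(D+\nu),\\
2|\operatorname{Im}d^*N_hy|&=2|\operatorname{Im}d^*N_ht|\le2\sqrt{\nu D}\le D+\nu,\\
|\operatorname{Im}d^*Nd|&\le\nu .
\end{aligned}$$

Their sum is at most $2(1+\tau)(E+\|N\|)$. This estimate used only $M_h,N_h\succeq0$ and the definition of $\tau$. It thus applies to the pair $(N^*,M^*)$, for which $Z$ becomes $Z^*$. Hence it also holds with $\|M\|$ in place of $\|N\|$, and (3.1) follows.

In class (C) the first and third terms of (3.3) are real, which gives the first bound in (3.2). Since $\|H^{-1}M^{1/2}\|\le1$,

$$\|H^{-1}d\|\le\|M^{1/2}y\|+\sqrt\nu\,\|N^{1/2}t\|\le\sqrt{(1+\nu)D},$$

which gives the second. ∎

**Theorem 3.2.** *In classes (A), (B) and (C) we have $\lambda:=\|W\|<1$. For $0<\vartheta\le1$ and $q=\lambda+\vartheta(1-\lambda)$,*

$$\chi(q)\le\chi_0/\vartheta,\qquad K\le K_0/\vartheta .$$

*In particular, $\chi(1)\le\chi_0$.*

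*Proof.* Take $\alpha=1$, so that $p=2-\omega$ and $W=I-p(I+Z)^{-1}$. For a unit vector $d$ and $v=(I+Z)d$,

$$\|v\|^2-\|Wv\|^2=2p\operatorname{Re}d^*v-p^2=2pE>0 .$$

As $I+Z$ is nonsingular, this proves $\lambda<1$.

We first reduce to the unit circle. For $|\zeta|=q$, (1.3) and the resolvent identity give

$$I-R(\zeta)=\big(I+(\zeta/q-\zeta)(\zeta I-W)^{-1}\big)\big(I-R(\zeta/q)\big).$$

The first factor has norm at most $1+(1-q)/(q-\lambda)=1/\vartheta$. Hence

$$K\le\vartheta^{-1}\|I-R\|_{(1)},\qquad \|(I-R)H^{-1}\|_{(q)}\le\vartheta^{-1}\|(I-R)H^{-1}\|_{(1)}. \tag{3.4}$$

The map $w=1+p/(\zeta-1)$ takes the unit circle without the point $1$ onto the line $\operatorname{Re}w=\omega/2$. By continuity the point $\zeta=1$ may be ignored. In this variable,

$$I-R(\zeta)=(w-1)(Z+wI)^{-1}. \tag{3.5}$$

Let $d$ be any unit vector, and now put $v=(Z+wI)d$, so that $\|(I-R)v\|=|w-1|$. The real and imaginary parts of $d^*v=d^*Zd+w$ give

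$$\tilde\omega/2\le E=\operatorname{Re}d^*v\le\|v\|,\qquad |w-1|\le1+\|v\|+|\operatorname{Im}d^*Zd|. \tag{3.6}$$

*Classes (A) and (B).* By (3.1), (3.6) and $\tilde\omega\le2$,

$$\frac{|w-1|}{\|v\|}\le\frac2{\tilde\omega}+1+2(1+\tau)\Big(1+\frac{2(\kappa_--1)}{\tilde\omega}\Big)\le\frac{4+4(1+\tau)\kappa_-}{\tilde\omega}\le K_0 .$$

Thus $K\le K_0/\vartheta$ by (3.4). From (1.4),

$$\chi(q)\le\max\{\kappa(H),\kappa(S)\}(1+K)\le\kappa_+(1+K_0)/\vartheta\le\chi_0/\vartheta .$$

*Class (C).* We may assume $\|N\|\le\|M\|$. Put $\Phi=\sqrt{2\kappa_-/\tilde\omega}$. Then $1\le\Phi\le\sqrt2\,\kappa_+$, and $\sqrt{\kappa_-E}\le\Phi E$ because $E\ge\tilde\omega/2$. By (3.2) and (3.6),

$$|w-1|\le1+3\Phi\|v\|,\qquad\text{so}\qquad \|I-R\|_{(1)}\le\frac2{\tilde\omega}+3\Phi\le K_0. \tag{3.7}$$

Now write $v=H^{-1}g$. Since $H$ is Hermitian, (3.2) gives

$$E=\operatorname{Re}d^*v\le\|H^{-1}d\|\|g\|\le\Phi E\|g\| .$$

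So $1\le\Phi\|g\|$. Together with $\|v\|\le\|g\|$ and (3.7), this gives $|w-1|\le4\Phi\|g\|$. That is, $\|(I-R)H^{-1}\|_{(1)}\le4\Phi$.

Using (3.4), (3.7) and $2\kappa_-/\tilde\omega=\Phi^2\le\sqrt2\,\kappa_+\Phi$, we obtain

$$P_1:=\kappa_+\|RH^{-1}\|_{(q)}\le5\kappa_+\Phi/\vartheta,\qquad P_2:=\kappa_-(1+K)\le6\kappa_+\Phi/\vartheta .$$

Finally, $c_{11}\le P_1$, $c_{22}\le P_2$ and $c_{12}c_{21}\le P_1P_2$. Hence $\chi(q)\le6\kappa_+\Phi/\vartheta\le\chi_0/\vartheta$. ∎

Theorem 3.2 puts the main theorem in explicit form.

**Corollary 3.3.** *Let the splitting be in class (A), (B) or (C). Let $\lambda=\|W\|$ and $0<\vartheta<1$, and assume*

$$4\varepsilon\chi_0\le\vartheta,\qquad 4\mu_0\delta\le\vartheta(1-\lambda). \tag{3.8}$$

*With $q=1-(1-\vartheta)(1-\lambda)$, every run satisfies*

$$\|x-\hat x_k\|\le\frac{4\mu_0\kappa(S)}{\sqrt{\vartheta(1-\lambda)}}\,q^k\|x-\hat x_0\|+\frac{4\mu_0\delta}{\sqrt{\vartheta(1-\vartheta)}\,(1-\lambda)}\|x\| .$$

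*Theorem 2.5 holds with $\mu_0K_0/\vartheta$ in place of $\mu K$.*

*Proof.* Take $\Gamma=1$. Theorem 3.2 gives $\varepsilon\chi(q)\le1/4$ and $\mu\le1+\kappa_+K_0/(4\chi_0)\le\mu_0$. So (2.5) holds, and Theorems 2.3 and 2.5 apply. ∎

In (1.1) and (1.2), the low precision subtracts a fixed amount from the gap. Here it multiplies the gap $1-\lambda$ by $1-\vartheta$, however small that gap is. Only the high precisions $u$ and $u_f$ have to resolve the gap.

### 3.2. Lower bounds for regularization

In classes (A) and (C), the bound $\chi_0$ has the correct dependence on all of its parameters.

**Theorem 3.4.** *Let $\alpha>0$ and $\kappa_+\ge\kappa_-\ge20$.*

*(a) For all $\tau\ge1$ and $0<\omega<2$, there is a complex $2\times2$ splitting in class (A) with these parameters for which $\chi(1)\ge\chi_0/320$.*

*(b) For all $0\le\omega<2$, there is a real $2\times2$ splitting in class (C) with these parameters for which $\chi(1)\ge\chi_0/60$.*

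*Proof.* Take $\alpha=1$ and put

$$L(w)=HS+(w-1)A=I+wN+M(N+wI).$$

By (3.5), $RH^{-1}=SL(w)^{-1}$. Since $\|S^{-1}\|\le1$,

$$\chi(1)\ge\|H\|\,\|L(w)^{-1}\|\qquad\text{whenever }\operatorname{Re}w=\omega/2. \tag{3.9}$$

(a) Put $m=\kappa_+-4$, $\nu=\kappa_--4$, $\eta=\tau\nu/10\ge1$, $w=\omega/2+i\eta$ and $a=(1,-\bar w)^T$. Define

$$M=\begin{pmatrix}2i/\eta&1\\-1&0\end{pmatrix}+m\frac{aa^*}{\|a\|^2},\qquad N=\begin{pmatrix}0&-1\\1&\nu\end{pmatrix}.$$

Then $M_h,N_h\succeq0$ and $A_h\succ0$. Also $\|M\|\le m+3$, $\|N\|\le\nu+1$ and $\|H\|\ge m$.

For $v\in\mathbb C^2$ we have $v_1=a^*v+wv_2$. Since $|w|^2\le2\eta^2$ and $\|a\|^2\le3\eta^2$, the Cauchy–Schwarz inequality gives

$$|\operatorname{Im}v^*Av|=\frac2\eta|v_1|^2\le\frac2\eta\Big(\frac{\|a\|^2}m+\frac{|w|^2}\nu\Big)v^*A_hv\le\frac{10\eta}\nu\,v^*A_hv=\tau\,v^*A_hv .$$

So the splitting has the prescribed parameters. As $a^*(w,1)^T=0$,

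$$L(w)\binom10=\binom1w+M\binom w1=\binom{2+2iw/\eta}0=\frac{i\omega}\eta\binom10 .$$

By (3.9),

$$\chi(1)\ge\frac{m\eta}\omega\ge\frac{0.064\,\tau\kappa_+\kappa_-}\omega\ge\frac{\chi_0}{320}.$$

(b) Put $m=\kappa_+-1$ and $\nu=\kappa_--1$. Let $a_1,a_2\in\mathbb R^2$ be unit vectors with $a_1^Ta_2=c\in(0,1)$, and put $s=\sqrt{1-c^2}$. Define $M=ma_1a_1^T$ and $N=\nu a_2a_2^T$. Then $A\succ0$ and $\|H\|=\kappa_+$.

The matrix $L(w)-I=wA+MN$ has trace $w(m+\nu)+m\nu c^2$ and determinant $w^2m\nu s^2$. Hence

$$\det L(w)=1+w(m+\nu)+m\nu(c^2+w^2s^2).$$

Moreover, $\|L(w)\|\ge\operatorname{Re}a_1^TL(w)a_2\ge m\nu c$. For a $2\times2$ matrix, $\|L^{-1}\|=\|L\|/|\det L|$. Therefore

$$\|L(w)^{-1}\|\ge\frac{m\nu c}{|\det L(w)|}. \tag{3.10}$$

Suppose first that $\omega\nu\le2$. Take $w=\omega/2$ and $c^2=\tilde\omega/\nu$. Then $1+w\nu\le2$ and $1+wm\le\tilde\omega(\kappa_++m/2)\le2m\tilde\omega$. So

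$$0<\det L(w)\le(1+wm)(1+w\nu)+m\nu c^2\le5m\tilde\omega,$$

and (3.10) gives $\|L(w)^{-1}\|\ge\frac15\sqrt{\nu/\tilde\omega}$.

Suppose next that $\omega\nu>2$. Then $\tilde\omega=\omega$. Take $s^2=1/(\omega\nu)<1/2$ and $w=\omega/2+i\eta$, where $\eta>0$ is defined by

$$m\nu s^2\eta^2=1+\tfrac\omega2(m+\nu)+m\nu\big(c^2+\tfrac{\omega^2}4s^2\big).$$

This choice makes $\operatorname{Re}\det L(w)=0$. The right side is at most $(1+m)(1+\nu)\le2m\nu$, so $\eta\le\sqrt2/s$. Thus

$$|\det L(w)|=\eta(m+\nu+\omega m\nu s^2)\le3\sqrt2\,m/s .$$

Since $c\ge1/\sqrt2$, (3.10) gives $\|L(w)^{-1}\|\ge\nu s/6=\frac16\sqrt{\nu/\tilde\omega}$.

In both cases, (3.9) and $\nu\ge0.95\kappa_-$ give $\chi(1)\ge\chi_0/60$. ∎

### 3.3. Parameter selection

Suppose $\|M\|,\|N\|\le\Lambda$, and take $\kappa_+=\kappa_-=1+\Lambda/\alpha$ and $\vartheta=1/2$. The condition on $\varepsilon$ in (3.8) becomes

$$1+\frac\Lambda\alpha\le\Big(\frac\omega{80(1+\tau)\varepsilon}\Big)^{1/2}\qquad\text{in class (A),}$$

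$$1+\frac\Lambda\alpha\le\max\Big\{\frac{\omega^{1/3}}{(72\varepsilon)^{2/3}},\ \frac1{(72\varepsilon)^{1/2}}\Big\}\qquad\text{in class (C).}$$

Conversely, suppose that $1+\Lambda/\alpha\ge20$, that $\tau\ge1$ in class (A), and that the relevant inequality fails by a sufficiently large absolute factor. Then Theorems 3.4 and 2.6 give a splitting in the class with a divergent run.

As $\varepsilon\to0$, the smallest $\alpha$ for which all runs with $u=u_f=0$ converge throughout the class therefore has the following order.

| Class | Order of $\alpha$ |
|---|---|
| (A), fixed $\tau\ge1$ and $\omega>0$ | $\varepsilon^{1/2}\Lambda$ |
| (C), fixed $\omega>0$ | $\varepsilon^{2/3}\Lambda$ |
| (C), $\omega=0$ | $\varepsilon^{1/2}\Lambda$ |

In class (C), $\max\{\|M\|,\|N\|\}$ lies between $\|A\|/2$ and $\|A\|$, so $\Lambda$ may be replaced by $\|A\|$. A value of $\alpha$ predicted for speed, as in [5, 6, 10], can be checked against these inequalities before it is used.

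## 4. Applications

We evaluate the bounds analytically for two test problems of [6]. Let $h=1/(n+1)\le1/10$, and let $P=\operatorname{Tridiag}(-1,2,-1)$ and $Q=\operatorname{Tridiag}(-1,0,1)$ have order $n$. The smallest eigenvalue of $P$ is $4\sin^2(\pi h/2)$, which lies in $[4h^2,\pi^2h^2]$. Writing a centered difference as a sum of two one-sided differences gives

$$\|Qv\|\le2(v^*Pv)^{1/2}. \tag{4.1}$$

### 4.1. Three-dimensional convection-diffusion equation

The matrix $A$ of [6, Section 4.1] is the Kronecker sum of three copies of $P+\frac h2Q$. We use the HSS splitting. By (4.1), $\frac h2|v^*Qv|\le\frac12v^*Pv$. We may therefore take

$$\tau=\tfrac12,\qquad \kappa_+=1+12/\alpha,\qquad \kappa_-=1+3h/\alpha .$$

Let $\omega>0$ and $\alpha\ge3h$. Then $\kappa(H)\ge(\alpha+6)/(\alpha+3\pi^2h^2)\ge\kappa_+/4$. By (1.5) and Theorem 3.2, $\kappa_+/4\le\chi(1)\le30\kappa_+/\omega$. So (2.9) gives

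$$\frac\omega{120}\cdot\frac\alpha{\alpha+12}\ \le\ \varepsilon_*\ \le\ 8\cdot\frac\alpha{\alpha+12}.$$

These bounds do not depend on the mesh. By contrast, applying $A$ to the lowest eigenvector of $M$ and using (4.1) gives $\sigma_{\min}(A)=O(h^2)$. The a priori conditions of Section 1.2 therefore require $u_r=O(h^2)$ for every $\alpha$.

For example, $\omega=1$ and $\alpha=10$ give $\chi_0\le34$. An inner backward error $\varepsilon\le7\cdot2^{-11}$, which is seven units of half-precision roundoff, satisfies the first condition of (3.8) with $\vartheta=1/2$ on every such mesh. Refining the mesh tightens only the condition on $u$ and $u_f$.

### 4.2. Sylvester equation

The equation $A_0X+XA_0+C=0$ of [6, Section 4.3] has $A_0=P-rQ+100h^2I$ with $r>0$. Its splitting is $M=I\otimes A_0$, $N=A_0^T\otimes I$, which is in class (A) when $\omega>0$. By (4.1),

$$r|v^*Qv|\le\frac r{10h}\big(v^*Pv+100h^2\|v\|^2\big),$$

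and $\|A_0\|\le5+2r$. Hence Corollary 3.3 applies with

$$\chi_0=\frac{10}\omega\Big(1+\frac r{10h}\Big)\Big(1+\frac{5+2r}\alpha\Big)^2 .$$

The mesh enters the condition on the low precision only through the ratio $r/h$.

## 5. Conclusion and future work

In the normwise error model, the inner accuracy that GADI-IR needs is determined up to a factor $8$ by the quantity $\chi$, for every convergent splitting. The resulting forward and backward bounds require neither $\|T\|<1$ nor $\kappa(A)u_r<1$. For accretive splittings with $\tau\ge1$, and for Hermitian splittings, the worst-case size of $\chi$ is known up to absolute constants when $\kappa_-\ge20$. This fixes the order of the regularization parameter.

Several questions remain open. We have not shown that the bound for the HSS class (B) is sharp in general, or that the limiting accuracies are optimal. It would also be useful to extend the analysis to componentwise errors and to underflow, which matters for formats such as FP8.
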